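\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}

\title{An Orbit Theorem at Equilibria for Analytic Volterra Control Systems with Singular and Nonsingular Convolution Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reachable set of a controlled Volterra integral equation whose convolution kernel may have both singular and nonsingular parts. The nonlinearity is real-analytic, the system starts at an equilibrium, the controls are small, and the kernel is a convergent series of real powers of time. This includes every finite combination of fractional and integer orders and, on short horizons, every kernel $t^{\alpha-1}K_1(t)+K_2(t)$ with $K_1,K_2$ analytic. We construct a finite-dimensional ordinary control system, the envelope, in which the nonrational part of the memory is replaced by a free input. We prove that every trajectory lifts to the orbit of the envelope and that the lifted endpoint map is a submersion into this orbit at a generic control. This yields a necessary and sufficient Lie rank condition for the reachable set to have nonempty interior. The condition fails exactly when every control satisfies the fixed-endpoint maximum principle with zero cost multiplier. For odd nonlinearities we also characterize local controllability. Examples show curved reachable sets and an exceptional fractional order.
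\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the states that can be reached by the controlled integral equation
\begin{align}\label{two}
x(t)=x_0+\int_0^t\frac{f(x(\tau),u(\tau))}{(t-\tau)^{1-\alpha}}\,d\tau+\int_0^t g(x(\tau),u(\tau))\,d\tau,\qquad \alpha\in(0,1),
\end{align}
and, more generally, by
\begin{align}\label{general}
x(t)=x_0+\int_0^t K(t-\tau)F(x(\tau),u(\tau))\,d\tau ,
\end{align}
where the matrix $K(t)$ is a convergent series of real powers of $t$. We assume that $F$ is analytic and that $F(x_0,0)=0$. Section \ref{sec:problem} contains the precise hypotheses.

Maximum principles for integral equations were proved by Lin and Yong \cite{LinYong} for singular kernels and by Moon \cite{Moon} for the sum of a singular and a nonsingular kernel under terminal and inequality constraints. See \cite{BVD} for optimality conditions with smooth kernels. Under a terminal constraint, the multiplier of the cost may vanish \cite[Remark 3.3]{Moon}. If this can happen for every control, the principle excludes nothing. To use it, one therefore needs to know whether the control moves $x(T)$ in all directions, or whether the equation has hidden first integrals.

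For analytic ordinary differential equations, the answer is the Lie rank condition of Chow, Nagano, Sussmann--Jurdjevic and Krener \cite{Chow,Nagano,SJ,Krener}. Brunovsk\'y \cite{Brunovsky} showed that it gives local controllability for odd systems. These results rest on the composition of flows, which (\ref{general}) does not have. A flow can be recovered by an infinite-dimensional lift \cite{Hamaguchi,BdF}, but the finite-dimensional orbit theorem then no longer applies. For fractional systems there are a Kalman criterion in the linear case \cite{Matignon}, sufficient conditions for perturbations of controllable linear systems \cite{BPT}, and series expansions \cite{WGD}. We know of no published necessary and sufficient condition for (\ref{two}).

The two kernels cannot be treated separately. The ordinary integral obeys a chain rule and so creates nonlinear first integrals. The fractional integral destroys some of these (Example \ref{ex:odd}), but it creates others because it commutes with the ordinary integral (Example \ref{ex:curved}). At rational orders its iterates are themselves ordinary integrals (Example \ref{ex:half}).

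Our main result, Theorem \ref{main}, accounts for all these effects. We split the transfer matrix of the linearized equation into a rational part and a remainder. The rational part is realized by an ordinary differential equation. The output of the remainder is replaced by an input, restricted only by the \emph{linear} constant-coefficient differential equations that this output satisfies. We call the resulting finite-dimensional system the \emph{envelope}. It is found in at most $n=\dim x$ steps, each of which involves only ordinary differential equations. For small controls, the theorem says that the Volterra system stays on the orbit of its envelope and fills an open subset of it. If $F$ is odd, it fills a neighborhood of the equilibrium in the orbit. No arithmetic condition on the orders is imposed. Corollary \ref{cor:rank} gives the resulting rank condition and its meaning for the maximum principle, and Corollary \ref{cor:two} gives explicit envelopes for two broad classes of equations (\ref{two}).

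The proof uses the multivariable transfer functions of Volterra series \cite{Rugh}. We show that, in any multilinear identity between them, the nonrational part of the kernel behaves like a family of independent indeterminates. Specializing these indeterminates exhibits the endpoint map of the envelope as an algebraic degeneration of the Volterra endpoint map. The resonant high frequencies used to prove independence are suggested by the approximation of Lie brackets in \cite{Liu}. Deducing controllability from a regular loop is Coron's return method \cite{Coron}, and generic regularity of controls for ordinary systems is treated in \cite{Sontag}.

Section \ref{sec:setup} formulates the problem and constructs the envelope. Section \ref{sec:statement} states the results, Section \ref{sec:examples} works out examples, and Section \ref{sec:proof} contains the proofs. Two standard preliminaries are proved in Appendix \ref{app}.

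\section{Notation and Problem Formulation}\label{sec:setup}

\subsection{Notation}

Fix $T>0$. A \emph{signal} is a bounded measurable function on $[0,T]$, and $\|\cdot\|$ is the essential supremum norm. Let $\D$ be the space of smooth scalar signals that vanish near $t=0$. The symbol $*$ denotes convolution on $[0,t]$, and $I^\beta$ is convolution with $t^{\beta-1}/\Gamma(\beta)$.

Let $\K$ be the field of formal series $\sum_\beta c_\beta s^{-\beta}$, with real coefficients and real exponents, in which only finitely many $\beta$ lie below any given bound. Expansion at infinity makes $\F:=\R(s)$ a subfield of $\K$. A kernel $k$ is \emph{admissible} if
\begin{align*}
k(t)=\sum_{\beta>0}c_\beta\frac{t^{\beta-1}}{\Gamma(\beta)},\qquad
\hat k:=\sum_{\beta>0}c_\beta s^{-\beta}\in\K,\qquad
\sum_{\beta>0}|c_\beta|\frac{t^{\beta-1}}{\Gamma(\beta)}\in L^1(0,T).
\end{align*}
The series $\hat k$ need not converge. Admissible kernels form a convolution algebra, and $k\mapsto\hat k$ is an injective homomorphism. We have $\hat k\in\F$ exactly when $k$ is an exponential polynomial, with complex exponents allowed.

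A rational matrix is \emph{proper} if it is finite at infinity and \emph{strictly proper} if it vanishes there. A proper matrix acts on signals as a constant matrix plus a convolution. Every rational function acts on $\D$, with $s=d/dt$. We write these actions as products.

An $\R^n$-valued signal $w$ \emph{lies in} an $\F$-subspace $Y\subset\F^n$ if $Rw=0$ for every proper rational row $R$ with $RY=0$. For example, $(w_1,w_2)$ lies in $\F\cdot(1,1/s)$ when $w_2=I^1w_1$. The \emph{rational span} of a family of signals is the common kernel in $\F^n$ of the proper rows that annihilate them. Since nonzero proper scalars act injectively, it is the smallest subspace in which all the signals lie.

\subsection{Problem Formulation}\label{sec:problem}

After a translation, the initial state is the origin and the state equation is
\begin{align}\label{state}
x=K*F(x,u),\qquad x(t)\in\R^n,\quad u(t)\in\R^d .
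\end{align}

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item $K$ is an $n\times m$ matrix of admissible kernels.
\item $F$ is an $\R^m$-valued real-analytic map near $(0,0)\in\R^n\times\R^d$, and $F(0,0)=0$.
\end{enumerate}
\end{assumption}

For (\ref{two}), take $F=(f,g)$ and $K(t)=[\,t^{\alpha-1}I_n,\ I_n\,]$, which is admissible for every $T$. A finite sum $\sum_l t^{\alpha_l-1}K_l(t)$, with $\alpha_l>0$ and $K_l$ analytic at $0$, is admissible for small $T$.

We separate the part of $F$ that is linear in the state by setting
\begin{align*}
A:=F_x(0,0),\qquad N(x,u):=F(x,u)-Ax,\qquad \hat H:=(I_n-\hat KA)^{-1}\hat K .
\end{align*}
Thus $N(0,0)=0$ and $N_x(0,0)=0$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:basic}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item $\hat H$ comes from a matrix $H$ of admissible kernels, and (\ref{state}) is equivalent to $x=H*N(x,u)$. For small $\|u\|$ there is a unique small continuous solution. It depends analytically on $u\in L^\infty$ and satisfies $\|x\|\le C\|u\|$.
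\item There is a splitting
\begin{align}\label{split}
\hat H=H_0+\sum_{j=1}^r h_jH_j,
\end{align}
where $H_0,\dots,H_r$ are rational matrices, $H_0$ is strictly proper, and $1,h_1,\dots,h_r\in\K$ are linearly independent over $\F$.
\item Every subspace $Y\subset\F^n$ is the column space of a proper matrix $P$ that has a proper left inverse $P^\dagger$. A signal $w$ lies in $Y$ if and only if $w=PP^\dagger w$.
\end{enumerate}
\end{lemma}

For small $\varepsilon>0$, the control set and the reachable set are
\begin{align*}
\U:=\{u\in L^\infty(0,T;\R^d):\|u\|<\varepsilon\},\qquad \mathcal R:=\{x(T;u):u\in\U\}.
\end{align*}
A control $u\in\U$ is \emph{abnormal} if there is $\xi\ne0$ such that $\langle\xi,\delta x(T)\rangle\ge0$ for every $u'\in\U$, where
\begin{align}\label{var}
\delta x=K*\bigl[F_x(x,u)\,\delta x+F(x,u')-F(x,u)\bigr].
\end{align}
This is the variational form of the maximum principle with fixed endpoints, zero cost multiplier and no active inequality constraint; see \cite[Sections 5.7--5.9]{Moon}. Continuous inequality constraints that hold strictly at the equilibrium are inactive when $\varepsilon$ is small.

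\subsection{Construction of the Envelope}

Fix any splitting (\ref{split}). For a subspace $Y\subset\F^n$, consider the system with inputs $u$ and $w$ given by
\begin{align}\label{SY}
x=H_0N(x,u)+w,\qquad w\text{ lies in }Y .
\end{align}
Since $H_0$ is rational, this is an ordinary control system. Let $W(Y)\subset\F^m$ be the rational span of the signals $N(x,u)$ produced by small inputs with components in $\D$. Thus a polynomial row $R$ annihilates $W(Y)$ exactly when $R(d/dt)N(x,u)=0$ along these trajectories. By analytic dependence on the inputs, $W(Y)$ does not depend on the smallness threshold. By bounded almost everywhere approximation, $N(x,u)$ also lies in $W(Y)$ for small measurable inputs. Lemma \ref{lem:symbol} below shows that $W(Y)$ does not depend on $T$.

Define
\begin{align}\label{iter}
Y^+:=\sum_{j=1}^rH_jW(Y),\qquad Y_0:=\{0\},\qquad Y_{i+1}:=Y_i^+ .
\end{align}
The map $Y\mapsto Y^+$ preserves inclusions, so the $Y_i$ increase. Hence $Y_*:=Y_n$ satisfies $Y_*^+=Y_*$, and $Y_*$ is contained in every $Y$ with $Y^+\subset Y$.

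Let $p=\dim Y_*$ and take $P,P^\dagger$ for $Y_*$ from Lemma \ref{lem:basic}. Choose any state-space realization
\begin{align*}
[\,H_0,\ P\,]=\mathsf C(sI-\mathsf A)^{-1}[\,\mathsf B,\ \mathsf E\,]+[\,0,\ \mathsf D\,].
\end{align*}
The \emph{envelope} is the following system, with state $\zeta=(z,v)$ and input $(u,\nu)\in\R^d\times\R^p$:
\begin{align}\label{env}
\dot z=\mathsf Az+\mathsf BN(\pi\zeta,u)+\mathsf Ev,\qquad \dot v=\nu,\qquad \zeta(0)=0,\qquad \pi\zeta:=\mathsf Cz+\mathsf Dv .
\end{align}
It is (\ref{SY}) for $Y=Y_*$, written with $w=Pv$ and $x=\pi\zeta$. Let $\mathcal L$ be the Lie algebra generated by its vector fields for constant inputs with $u$ small. By Nagano's theorem, there is a connected analytic submanifold $M\ni0$, closed in a neighborhood of $0$, such that $T_\zeta M=\mathcal L(\zeta)$ for $\zeta\in M$. We call $M$ the \emph{orbit}.

For a trajectory of (\ref{state}), set $w:=x-H_0N(x,u)$ and define its \emph{lift} $\zeta=(z,v)$ by
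\begin{align}\label{lift}
v=P^\dagger w,\qquad z=(sI-\mathsf A)^{-1}\bigl(\mathsf BN(x,u)+\mathsf Ev\bigr).
\end{align}
The same formulas hold along the envelope. The \emph{lifted endpoint map} is the analytic map $Z(u):=\zeta(T)$. A control is \emph{regular} if the differential of $Z$ has rank $\dim M$ there.

\section{Statement of the Orbit Theorem}\label{sec:statement}

The results of this section are proved in Section \ref{sec:proof}.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. For every sufficiently small $\varepsilon>0$, the following statements are true.
\begin{enumerate}[(i)]
\item Invariance: $Z(u)\in M$ and $x(T;u)=\pi Z(u)$ for all $u\in\U$.
\item Regularity: the regular controls form an open dense subset of $\U$. Moreover, for every $L\ge1$ there is an $L$-dimensional linear space of smooth controls in which every sufficiently small nonzero control is regular. In particular, $Z(\U)$ has nonempty interior in $M$.
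\item Odd systems: if $F(-x,-u)=-F(x,u)$, then $Z(\U)$ is a neighborhood of $0$ in $M$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rank}
Under Assumption \ref{ass} and for sufficiently small $\varepsilon$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\pi\mathcal L(\zeta)=\R^n$ for some $\zeta\in M$;
\item $\mathcal R$ has nonempty interior;
\item some control in $\U$ is not abnormal;
\item the abnormal controls are nowhere dense in $\U$.
\end{enumerate}
If $F$ is odd, then $0\in\operatorname{int}\mathcal R$ for all small $\varepsilon$ if and only if $\pi$ maps neighborhoods of $0$ in $M$ to neighborhoods of $0$ in $\R^n$. This holds, in particular, when $\pi\mathcal L(0)=\R^n$.
\end{corollary}

We next specialize to equation (\ref{two}), allowing any admissible scalar kernel $k$ in place of $t^{\alpha-1}$.

\begin{corollary}\label{cor:two}
Consider $x=k*f(x,u)+I^1g(x,u)$, where $f,g$ are analytic and vanish at $(0,0)$. Put $G:=s(sI_n-g_x(0,0))^{-1}$ and $\Theta:=f_x(0,0)G$. Let $q\le n$ be the degree of the minimal polynomial of $\Theta$ over $\F$.
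\begin{enumerate}[(i)]
\item Suppose that $1,\hat k,\dots,\hat k^q$ are linearly independent over $\F$. For $k=t^{\alpha-1}$, this excludes only the fractions $\alpha$ with denominator at most $q$. Then the envelope can be taken to be a realization of
\begin{align}\label{envtwo}
x=I^1g(x,u)+w',\qquad w'\text{ lies in }V,
\end{align}
where $V\subset\F^n$ is the smallest subspace for which $f(x,u)$ lies in $V$ along all small trajectories of (\ref{envtwo}). This system does not depend on $k$.
\item Suppose instead that $f(x,0)\equiv0$ and that $k$ is not an exponential polynomial, so that every $\alpha\in(0,1)$ is allowed. Starting from $V_0=\{0\}\subset\R^n$, let $\mathfrak g_i$ be the Lie algebra generated by the fields $g(\cdot,u)$, $u$ small, and the constant fields in $V_i$. Let $M_i$ be its local orbit through $0$, and set
\begin{align*}
V_{i+1}:=\operatorname{span}_\R\{f(x,u):x\in M_i,\ u\text{ small}\}.
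\end{align*}
For small $\varepsilon$, the set $\mathcal R$ is contained in $M_n$ and has nonempty interior in it. If $f$ and $g$ are odd, then $0\in\operatorname{int}\mathcal R$ if and only if $\mathfrak g_n(0)=\R^n$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $K\equiv I_n$ we may take $H_0=\hat H$. Then $Y_*=\{0\}$ and the envelope is the equation $\dot x=F(x,u)$ itself. Corollary \ref{cor:rank} reduces to the classical accessibility theorem at an equilibrium and to Brunovsk\'y's theorem.
\end{remark}

\begin{remark}
The series $h_1,\dots,h_r$ do not appear in the envelope. The criteria above therefore depend on the kernel only through the rational matrices in (\ref{split}), that is, through linear relations with rational coefficients among $1$ and the entries of $\hat H$.
\end{remark}

\begin{remark}
We do not treat initial states that are not equilibria, or the general dependence on two time variables allowed in \cite{Moon}. Oddness cannot simply be omitted from Theorem \ref{main}(iii), as $x=I^\alpha(u^2)$ shows. As with the classical Lie rank condition, we give no bound on the number of differentiations needed in one step of (\ref{iter}).
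\end{remark}

\section{Examples}\label{sec:examples}

In this section, $e_1,e_2,\dots$ are the coordinate vectors.

\begin{example}\label{ex:odd}
Let $k$ be admissible and not an exponential polynomial. Consider the odd system with one control
\begin{align*}
x_1=k*u,\qquad x_2=I^1u,\qquad x_3=I^1(x_1^2u),\qquad x_4=k*(x_2x_3u).
\end{align*}
Its linearization does not move $x_3$ or $x_4$. In Corollary \ref{cor:two}(ii), $M_0$ is the $x_2$-axis and $V_1=\R e_1$. Bracketing $\partial_1$ twice with $\partial_2+x_1^2\partial_3$ gives $2\partial_3$, so $M_1=\{x_4=0\}$ near $0$. Then $V_2=\operatorname{span}(e_1,e_4)$ and $\mathfrak g_2(0)=\R^4$. Hence the system is locally controllable in arbitrarily short time with arbitrarily small controls. This applies to $k=t^{\alpha-1}$ for every $\alpha\in(0,1)$, and also to the nonsingular kernel $k=1/(1+t)$. For $k\equiv1$, in contrast, the state stays on the curve $(y,y,y^3/3,y^5/15)$.
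\end{example}

\begin{example}\label{ex:curved}
For $\alpha\in(0,1)$, consider
\begin{align*}
x_1=I^\alpha u,\qquad x_2=I^1u,\qquad x_3=I^\alpha x_2,\qquad x_4=I^1(x_1x_3).
\end{align*}
With $K$ diagonal, we have $N=(u,u,0,x_1x_3)$, $H_0=\operatorname{diag}(0,1/s,0,1/s)$, $h_1=s^{-\alpha}$ and $H_1N=(u,0,I^1u,0)$. Thus $Y_*=\F\cdot(1,0,1/s,0)$, and the envelope is
\begin{align*}
\dot x_1=\nu,\qquad \dot x_2=u,\qquad \dot x_3=x_1,\qquad \dot x_4=x_1x_3 .
\end{align*}
The reachable set lies in the hypersurface $x_4=x_3^2/2$ and has nonempty interior there. Treating $x_1$ and $x_3$ as independent inputs would wrongly predict dimension four. This is why the construction uses subspaces over $\R(s)$.
\end{example}

\begin{example}\label{ex:half}
Let $x=I^\alpha(u,x_1,x_2u,x_3)$ with $\alpha\in(0,1)$. Here $A^2=0$, $\hat H=s^{-\alpha}I_4+s^{-2\alpha}A$ and $N=(u,0,x_2u,0)$. If $\alpha\ne1/2$, then $H_0=0$, $Y_1=\F e_1+\F e_2$ and $Y_2=\F^4$, so $\mathcal R$ has nonempty interior. If $\alpha=1/2$, then $H_0=A/s$ and $Y_*=\F e_1+\F e_3$. In the envelope, $x_1$ and $x_3$ are free, $\dot x_2=u$ and $\dot x_4=x_2u$. The orbit is $x_4=x_2^2/2$. Thus $\alpha=1/2$ is the only order at which every small control is abnormal.
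\end{example}

\begin{example}
Condition (a) cannot be tested at $\zeta=0$ alone. Let $x=I^2(u,x_1,x_1^2-x_2u)$. The envelope is the usual first-order form of this equation, and $x_3=\dot x_2^2-x_1x_2$ along its trajectories. The orbit has coordinates $(x_1,\dot x_1,x_2,\dot x_2)$. The rank of $\pi|_M$ is two at the origin and three where $\dot x_2\ne0$.
\end{example}

\section{Proof of the Orbit Theorem}\label{sec:proof}

\subsection{Preliminaries on Multilinear Symbols}

Let $\Omega$ be a finite index set with variables $a=(a_i)_{i\in\Omega}$. For a nonempty $S\subset\Omega$, write $a_S:=\sum_{i\in S}a_i$. Let $\mathcal A$ be the ring of formal sums $\sum_\gamma\Phi_\gamma$ with the following properties. Only finitely many $\gamma$ lie below any bound, and $\Phi_\gamma$ is a function on $\{\operatorname{Re}a_i>0\}$ that is a finite linear combination of monomials $\prod_Sa_S^{-\beta_S}$ with $\sum_S\beta_S=\gamma$. Each map $h\mapsto h(a_S)$ is a homomorphism from $\K$ to $\mathcal A$. Hence $\mathcal A$ contains the ring $\mathcal Q$ of rational functions of $a$ whose denominators are products of polynomials in single forms $a_S$.

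An \emph{expression} is a multilinear map of signals $(\varphi_i)_{i\in\Omega}$ built by finitely many products, linear combinations and convolutions with admissible kernels. Its \emph{symbol} in $\mathcal A$ is defined recursively. The signal $\varphi_i$ has symbol $1$. Symbols respect linear combinations and products. Convolving an expression in $(\varphi_i)_{i\in S}$ with $k$ multiplies its symbol by $\hat k(a_S)$.

\begin{lemma}\label{lem:symbol}
If an expression vanishes at time $T$ for all $\varphi_i\in\D$, then its symbol is zero. If its symbol is zero, then it vanishes on $[0,T]$ for all $\varphi_i\in\D$.
\end{lemma}

\begin{proof}
Extend signals by zero to $t<0$. An expression formed only from products and operators $I^\beta$ equals $\int\prod_i\varphi_i(t-\tau_i)\,dm(\tau)$ for a locally finite measure $m$ on $[0,\infty)^\Omega$. This measure is homogeneous, of degree equal to the sum of the orders, and its Laplace transform is the symbol. Expand every kernel of a general expression into powers. By admissibility we obtain an absolutely convergent series
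\begin{align*}
\sum_\gamma\int\prod_i\varphi_i(t-\tau_i)\,dm_\gamma(\tau),
\end{align*}
where $m_\gamma$ is homogeneous of degree $\gamma$ and its Laplace transform is the part $\Phi_\gamma$ of the symbol. Injectivity of the Laplace transform gives the second assertion.

For the first, take $\varphi_i(t)=\chi_i((T-t)/\lambda)$ with $\chi_i\in C_c^\infty([0,\infty))$ and $\lambda>0$ small. Then $\sum_\gamma\lambda^\gamma\int\prod_i\chi_i\,dm_\gamma=0$. Letting $\lambda\downarrow0$ shows successively that all coefficients vanish. Hence $m_\gamma=0$ for every $\gamma$.
\end{proof}

\subsection{Independence of the Memory Terms}

For each nonempty $S\subset\Omega$, introduce a group of indeterminates $\kappa_S=(\kappa_{S,1},\dots,\kappa_{S,r})$. A polynomial in $\mathcal Q[\kappa]$ is \emph{multi-affine} if it has total degree at most one in each group.

\begin{lemma}\label{lem:indep}
A multi-affine polynomial that vanishes in $\mathcal A$ under the substitution $\kappa_{S,j}=h_j(a_S)$ is the zero polynomial.
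\end{lemma}

\begin{proof}
Put $h_0=1$ and fix $S$. By induction on the number of groups that occur, it suffices to prove the following claim. Suppose that
\begin{align}\label{rel}
\sum_{j=0}^rh_j(a_S)\,\Phi^j=0,
\end{align}
where each $\Phi^j$ is a polynomial over $\mathcal Q$ in elements $h(a_B)$, with $h\in\K$ and $B\ne S$. Then all $\Phi^j$ vanish. After clearing the denominators that depend on $a_S$, we may assume that each $\Phi^j$ is a real polynomial in $a_S$ and such elements $h(a_B)$.

The forms $a_B$ are pairwise nonproportional. So there is $\omega\in\R^\Omega$ with $\omega_S=0$ and $\omega_B\ne0$ for all nonempty $B\ne S$. Take any $\rho\in(0,\infty)^\Omega$ with $\rho_S=1$, and substitute
\begin{align*}
a=s\rho+\mathrm i\Lambda\omega,\qquad s>0 .
\end{align*}
By the binomial theorem, each homogeneous part $\Phi_\gamma$ of an element of $\mathcal A$ has a unique expansion $s^{-\gamma}\sum_\delta c_{\gamma\delta}(s/\Lambda)^\delta$, convergent for large $\Lambda/s$. Summing formally over $\gamma$ gives a double series, and this operation respects sums and products. It sends $h(a_S)$ to $h(s)$. For $B\ne S$ and $h=\sum c_\beta s^{-\beta}$, it sends $h(a_B)$ to
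\begin{align*}
\sum_\beta\sum_{l\ge0}c_\beta\binom{-\beta}{l}(\mathrm i\omega_B\Lambda)^{-\beta-l}(\rho_Bs)^l .
\end{align*}
Only finitely many pairs $(\beta,l)$ have $\beta+l$ below a given bound. It follows that $\Phi^j$ is sent to a series $\sum_\delta p_{j\delta}(s)\Lambda^{-\delta}$ whose coefficients $p_{j\delta}$ are \emph{polynomials}.

The coefficient of $\Lambda^{-\delta}$ in (\ref{rel}) gives $\sum_jh_j(s)p_{j\delta}(s)=0$. Taking real and imaginary parts and using the independence in (\ref{split}), we get $p_{j\delta}=0$ for all $j,\delta$. Thus each homogeneous part of $\Phi^j$ vanishes at $s\rho+\mathrm i\Lambda\omega$ for large $\Lambda$. It is analytic in $\Lambda\in\R$, so it also vanishes at $s\rho$. These points fill the positive orthant, and therefore $\Phi^j=0$.
\end{proof}

Attach a direction $e_i\in\R^d$ to each $i\in\Omega$, and apply the control $u=\sum_ic_ie_i\varphi_i$ to (\ref{state}). For each of the signals $y=u,x,N,w,\zeta$, the Taylor coefficient of $c^S:=\prod_{i\in S}c_i$ is a vector of expressions. Denote its symbol by $y_S$. Then $u_{\{i\}}=e_i$ and $u_S=0$ for $|S|>1$. The chain rule gives
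\begin{align}
N_S&=\sum_{\{B_1,\dots,B_l\}}D^lN(0,0)\bigl[(x_{B_1},u_{B_1}),\dots,(x_{B_l},u_{B_l})\bigr],\label{recN}\\
x_S&=H_0(a_S)N_S+w_S,\qquad \zeta_S=G_1(a_S)N_S+G_2(a_S)w_S,\label{recx}\\
w_S&=\sum_{j=1}^rh_j(a_S)H_j(a_S)N_S .\label{recw}
\end{align}
The first sum runs over all partitions of $S$, and $G_1,G_2$ are the proper rational matrices determined by (\ref{lift}). Since $N_x(0,0)=0$, the symbol $x_S$ does not occur on the right of (\ref{recN}). These formulas are thus a recursion on $|S|$.

Replace $h_j(a_S)$ by $\kappa_{S,j}$ in (\ref{recw}), and denote the solution of the new recursion by bold letters $\mathbf y_S$. Its entries belong to $\mathcal Q[\kappa]$. By induction, $\mathbf y_S$ is multi-affine and involves only groups $\kappa_B$ with $B\subset S$, while $\mathbf N_S$ does not involve $\kappa_S$. A product of such entries over disjoint sets is again multi-affine. Lemma \ref{lem:indep} therefore has the following consequence.
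\begin{itemize}
\item[$(\star)$] Every $\mathcal Q$-linear relation among products of entries of symbols $y_B$, each product taken over disjoint sets $B$, remains true for the bold symbols.
\end{itemize}

\subsection{Proof of Theorem \ref{main}: Invariance}\label{sec:inv}

Let $u\in\U$ and $w=H*N(x,u)-H_0N(x,u)$. We first show that $w$ lies in $Y_*$. Put $\Pi_*:=I_n-PP^\dagger$, and let $\tilde x$ solve (\ref{SY}) with inputs $u$ and $PP^\dagger w$. Then
\begin{align*}
x-\tilde x=H_0\bigl(N(x,u)-N(\tilde x,u)\bigr)+\Pi_*w .
\end{align*}
All signals are $O(\varepsilon)$, and on that range the Lipschitz constant of $N$ in $x$ is $O(\varepsilon)$. Hence $\|x-\tilde x\|\le2\|\Pi_*w\|$ for small $\varepsilon$.

The signal $N(\tilde x,u)$ lies in $W(Y_*)$. Since $Y_*^+=Y_*$, the matrix $\Pi_*(\hat H-H_0)=\sum_jh_j\Pi_*H_j$ vanishes on $W(Y_*)$. By Lemma \ref{lem:basic}(iii), applied to $W(Y_*)$, the corresponding convolution annihilates $N(\tilde x,u)$. So $\Pi_*w$ is the image of $N(x,u)-N(\tilde x,u)$ under this convolution, and
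\begin{align*}
\|\Pi_*w\|\le C\varepsilon\|x-\tilde x\|\le2C\varepsilon\|\Pi_*w\| .
\end{align*}
For small $\varepsilon$ this forces $\Pi_*w=0$. Consequently $w=Pv$, $x=\pi\zeta$, and $z$ solves the first equation in (\ref{env}).

The signal $v$ is continuous and $v(0)=0$, so it is a uniform limit of elements of $\D^p$. The corresponding trajectories of (\ref{env}) stay within $O(\varepsilon)$ of the origin, lie on $M$, and converge uniformly to $\zeta$. Since $M$ is closed near $0$, we obtain $\zeta(T)\in M$. This proves (i).

\subsection{Extraction of the Free Inputs}

Choose a finite set $S$ with directions $(e_i)_{i\in S}$, an index $j\ge1$, real values for the $\kappa_B$ with $B\subsetneq S$, and $\rho\in(0,\infty)^S$ with $\rho_S=1$. With these values, put
\begin{align}\label{seed}
\sigma(s):=s^{-o}H_j(s)\,\mathbf N_S\big|_{a=s\rho}\in\F^n,
\end{align}
where the integer $o\ge0$ makes $\sigma$ proper. We call $\sigma$, together with these data, a \emph{seed} of size $|S|$.

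A \emph{block system} is a finite set $\Omega$ with directions, partitioned into blocks of two kinds. A control block is a singleton $\{i\}$, $i\in\Omega_0$. A seed block $S_l$ is a copy of the index set of a seed $\sigma_l$, with data $j_l,\rho^l,o_l$. Give each block a variable $b_i$ or $b_l$. Let $\tilde y_B$, for $B$ a union of blocks, be the symbols of the ordinary system $x=H_0N(x,u)+w$, with $\zeta$ given by (\ref{lift}), under the inputs
\begin{align}\label{inputs}
u=\sum_{i\in\Omega_0}c_ie_i\varphi_i,\qquad w=\sum_lc_l\,\sigma_l\psi_l .
\end{align}
These symbols are rational in $b$. They are determined by (\ref{recN})--(\ref{recx}), with blocks as indices, and by $\tilde u_{\{i\}}=e_i$ for $i\in\Omega_0$ and $\tilde w_{S_l}=\sigma_l(b_l)$. All other $\tilde u_B$ and $\tilde w_B$ vanish.

Introduce an indeterminate $\eta_l$ for each seed block. Define a homomorphism $\mathcal Q[\kappa]\to\R(b)[\eta]$ as follows:
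\begin{itemize}
\item put $a_i=b_i$ on control blocks and $a_i=\rho_i^lb_l$ on $S_l$;
\item for $B\subsetneq S_l$, give $\kappa_B$ the values used in $\sigma_l$;
\item put $\kappa_{S_l,j_l}=b_l^{-o_l}\eta_l$, and set all remaining indeterminates to zero.
\end{itemize}
No $a_B$ becomes constant, so no denominator becomes zero. For a union of blocks $B$, let $[\,\cdot\,]_B$ denote the coefficient of $\prod_{S_l\subset B}\eta_l$ after this substitution.

\begin{lemma}\label{lem:extract}
Let $B$ be a union of blocks. Then $[\mathbf y_B]_B=\tilde y_B$ for $y=u,x,N,w,\zeta$. More generally, let $B_1,\dots,B_q$ be a partition of $B$, and let $y^1,\dots,y^q$ be scalar components of these signals. Then
\begin{align*}
\bigl[\mathbf y^1_{B_1}\cdots\mathbf y^q_{B_q}\bigr]_B=
\begin{cases}\tilde y^1_{B_1}\cdots\tilde y^q_{B_q}&\text{if every $B_i$ is a union of blocks},\\ 0&\text{otherwise.}\end{cases}
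\end{align*}
\end{lemma}

\begin{proof}
The variable $\eta_l$ can occur in the $i$th factor only if $S_l\subset B_i$. Hence the coefficient is zero if the partition divides a block, and otherwise it equals $\prod_i[\mathbf y^i_{B_i}]_{B_i}$. It follows that the quantities $[\mathbf y_B]_B$ satisfy (\ref{recN})--(\ref{recx}) with blocks as indices.

It remains to compare the inputs. Since $\mathbf u_B$ contains no $\eta_l$, we have $[\mathbf u_B]_B=\tilde u_B$. If $B=S_l$, then $[\mathbf w_B]_B=\sigma_l(b_l)$ by (\ref{seed}). For every other union of blocks, $\kappa_B$ is sent to zero, so $[\mathbf w_B]_B=0$. The two recursions therefore coincide.
\end{proof}

\begin{lemma}\label{lem:span}
The seeds span $Y_*$ over $\F$.
\end{lemma}

\begin{proof}
Let $Y$ be their span. The rays $s\rho$ fill the positive orthant, and the values of $\kappa$ in (\ref{seed}) are arbitrary. So a rational row $R$ annihilates $Y$ if and only if
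\begin{align}\label{ann}
R(a_S)H_j(a_S)\mathbf N_S=0\quad\text{for all $S$, all directions and all $j\ge1$.}
\end{align}
We may multiply $R$ by a power of $1/s$ so that $R$ and all $RH_j$ are proper.

Suppose that $RY_*=0$. By Section \ref{sec:inv}, $Rw=0$ along (\ref{state}). Lemma \ref{lem:symbol} and $(\star)$ give $R(a_S)\mathbf w_S=0$. The coefficient of $\kappa_{S,j}$ in this identity is (\ref{ann}). Hence $Y\subset Y_*$.

Conversely, suppose that $RY=0$. Apply Lemma \ref{lem:extract} to (\ref{ann}) with $S=\Omega$, for an arbitrary block system. It shows that all symbols of $RH_jN(x,u)$ vanish under the inputs (\ref{inputs}). Every $w\in\D^n$ that lies in $Y$ is a finite sum of signals $\sigma\psi$ with $\sigma$ a seed and $\psi\in\D$. By Lemma \ref{lem:symbol}, all derivatives at $0$ of the analytic map $(u,w)\mapsto RH_jN(x,u)$ therefore vanish on smooth inputs of (\ref{SY}). Thus $RH_jW(Y)=0$. This proves $Y^+\subset Y$, and so $Y_*\subset Y$.
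\end{proof}

\subsection{Degeneration of the Endpoint Map}

Fix a block system $\Omega$. We compare two families of analytic germs at $0\in\R^\Omega$. The first consists of the Volterra germs
\begin{align*}
Z_\varphi(c):=Z\Bigl(\sum_{i\in\Omega}c_ie_i\varphi_i\Bigr),\qquad\varphi_i\in\D .
\end{align*}
The second consists of the germs $\tilde Z(c)$ given by the final state of the envelope under the inputs
\begin{align}\label{tildeinputs}
u=\sum_{i\in\Omega_0}c_ie_i\varphi_i,\qquad Pv=\sum_lc^{S_l}\sigma_l\psi_l,\qquad\varphi_i,\psi_l\in\D .
\end{align}
These inputs are allowed by Lemma \ref{lem:span}.

\begin{lemma}\label{lem:degen}
Let $\Pi$ be a polynomial in finitely many Taylor coefficients of a germ. If $\Pi(Z_\varphi)=0$ for all $\varphi$, then $\Pi(\tilde Z)=0$ for every germ of the second family.
\end{lemma}

\begin{proof}
Assign the weight $\mathbf m\in\mathbb N^\Omega$ to the coefficient of $c^{\mathbf m}$. By scaling the $\varphi_i$ separately, we may assume that all monomials of $\Pi$ have the same total weight $\mathbf n$. Both families vanish at $c=0$, so we may ignore coefficients of weight zero and assume $\mathbf n\ne0$. The nonzero coefficients of $\tilde Z$ have weights that are constant on blocks. There is thus nothing to prove unless $\mathbf n$ is constant on blocks.

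Let $\Omega'$ contain $\mathbf n_i$ copies of each $i\in\Omega$, grouped into copies of the original blocks. This is again a block system. The function $\Pi(Z_\varphi)$ is homogeneous of degree $\mathbf n_i$ in $\varphi_i$. Polarize it: replace $\varphi_i$ by a linear combination of $\mathbf n_i$ signals and take the coefficient of the product of all the scalar factors. The result is the value at $T$ of an expression indexed by $\Omega'$. A monomial of $\Pi$ whose factors have weights $\mathbf m_1,\dots,\mathbf m_q$ and component indices $\iota_1,\dots,\iota_q$ contributes
\begin{align}\label{polar}
\sum_{(B_1,\dots,B_q)}\zeta^{\iota_1}_{B_1}\cdots\zeta^{\iota_q}_{B_q}
\end{align}
to the symbol. The sum is over the ordered partitions of $\Omega'$ in which $B_j$ contains $(\mathbf m_j)_i$ copies of each $i$.

The total symbol vanishes by Lemma \ref{lem:symbol}, and its bold version vanishes by $(\star)$. Apply $[\,\cdot\,]_{\Omega'}$. By Lemma \ref{lem:extract}, this restricts (\ref{polar}) to partitions into unions of blocks and replaces $\zeta$ by $\tilde\zeta$. The result is exactly the symbol of the polarization of $\Pi(\tilde Z)$ in the signals $\varphi_i$, $i\in\Omega_0$, and $\psi_l$. By Lemma \ref{lem:symbol} this polarization vanishes, and hence so does $\Pi(\tilde Z)$.
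\end{proof}

\subsection{Proof of Theorem \ref{main}: Regularity}

Let $\mu=\dim M$. We may assume $\mu\ge1$. Fix $L\ge1$. By Lemma \ref{lem:span}, $Y_*$ has a basis of seeds $\sigma_1,\dots,\sigma_p$. Let $D\ge1$ be a common multiple of their sizes.

\medskip\noindent\emph{Step 1: a family of inputs for the envelope.}
Put $t_q=qT/L$. By Lemma \ref{lem:ode}, for each $q=1,\dots,L$ there are finitely many smooth inputs $(u^{q,i},\nu^{q,i})$, compactly supported in $(t_{q-1},t_q)$, such that the map from their span to $\zeta(t_q)$ has generic rank $\mu$ near $0$. Drive the complexified envelope by
\begin{align*}
\sum_{q,i}\theta_{q,i}^D\,(u^{q,i},\nu^{q,i}),
\end{align*}
where $\theta_q=(\theta_{q,i})_i$ are small complex vectors.

The state $\zeta(t_q)$ depends only on $\theta_1,\dots,\theta_q$. Some $\mu\times\mu$ minor $\Delta_q(\theta_1,\dots,\theta_q)$ of $\partial\zeta(t_q)/\partial\theta_q$ satisfies $\Delta_q(0,\dots,0,\cdot)\not\equiv0$. Choose a complex line $\ell_q$ through $0$ on which this function is not identically zero. Let $\theta\ne0$ be a small point of $\ell_1\times\dots\times\ell_L$, and let $q$ be the first index with $\theta_q\ne0$. Then $\Delta_q(\theta_1,\dots,\theta_q)\ne0$. The flow from $t_q$ to $T$ is invertible and does not depend on $\theta_q$. Hence $\partial\zeta(T)/\partial\theta$ has rank at least $\mu$ at $\theta$.

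\medskip\noindent\emph{Step 2: the singular set has codimension at least $L$.}
Expand each $u^{q,i}$ in a basis of $\R^d$. Write each signal $Ps^{-1}\nu^{q,i}$ as $\sum_l\sigma_l\psi_l^{q,i}$ with $\psi_l^{q,i}\in\D$. Assign a separate control block or seed block to each term. This defines a block system $\Omega$ and a germ $\tilde Z$ as in (\ref{tildeinputs}). For a block $S$ that belongs to $(q,i)$, set all coordinates of $c$ in $S$ equal to $\theta_{q,i}^{D/|S|}$. This gives a polynomial map $c(\theta)$ with $c(0)=0$, and $\tilde Z(c(\theta))$ is the endpoint in Step 1.

Let $\mathcal S\subset\C^\Omega$ be the germ of the set where $\tilde Z$ has rank less than $\mu$. By Step 1 and the chain rule, its preimage in $\ell_1\times\dots\times\ell_L\cong\C^L$ is contained in $\{0\}$. If $0\in\mathcal S$, this preimage is cut out of $\C^L\times\mathcal S$ by the $|\Omega|$ equations $c=c(\theta)$. Therefore $L+\dim\mathcal S-|\Omega|\le0$.

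A generic complex $L$-plane then meets the tangent cone of $\mathcal S$ only at $0$, and real planes are Zariski dense among complex planes. Whether or not $0\in\mathcal S$, we obtain a real $L$-plane $X\subset\R^\Omega$ whose complexification meets $\mathcal S$ at most in the origin.

\medskip\noindent\emph{Step 3: transfer to the Volterra equation.}
We use the standard fact that finite codimension of an ideal is detected by a finite jet (cf.\ \cite{Tougeron}). Let $\mathcal O$ be the ring of analytic germs on $(X,0)$, with maximal ideal $\mathfrak m$. For a germ $\Psi$ on $\R^\Omega$, let $\mathfrak a(\Psi)\subset\mathcal O$ be generated by the restrictions to $X$ of the $\mu\times\mu$ minors of its full Jacobian. By Step 2 and the analytic Nullstellensatz, $\mathfrak a(\tilde Z)$ has finite codimension, say $J$. Hence $\Psi=\tilde Z$ satisfies
\begin{align}\label{colength}
\dim\mathcal O/\bigl(\mathfrak a(\Psi)+\mathfrak m^{J+1}\bigr)\le J .
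\end{align}
Modulo $\mathfrak m^{J+1}$, the ideal is spanned by the products of its generators with monomials of degree at most $J$. So (\ref{colength}) is a lower bound on the rank of a matrix whose entries are polynomials in finitely many Taylor coefficients of $\Psi$. Applying Lemma \ref{lem:degen} to a suitable minor of this matrix, we find $\varphi$ such that (\ref{colength}) holds for $\Psi=Z_\varphi$.

Two consecutive ideals in the chain $\mathfrak a(Z_\varphi)+\mathfrak m^i$, $0\le i\le J+1$, must then coincide. Nakayama's lemma gives $\mathfrak m^J\subset\mathfrak a(Z_\varphi)$. Thus $Z_\varphi$ has rank at least $\mu$ at every small nonzero $c\in X$. By (i), the rank of $Z$ never exceeds $\mu$, so the controls $\sum_ic_ie_i\varphi_i$ are regular for these $c$.

If the zero control is not regular, this parametrization is injective on $X$, and its image is the required $L$-dimensional space. If the zero control is regular, any $L$-dimensional space of smooth controls will do. Finally, a minor of $dZ$ that is nonzero somewhere is a nonzero analytic function on the convex set $\U$. The regular controls are therefore open and dense. This proves (ii).

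\subsection{Proof of Theorem \ref{main}: Odd Systems}

If $F$ is odd, then so are $N$ and $Z$. The orthogonal projection $\operatorname{pr}$ onto $T_0M$ is a chart of $M$ near $0$. Take $L=\mu+1$ in (ii), and restrict the odd map $\operatorname{pr}\circ Z$ to a small sphere in the resulting space of controls. By the Borsuk--Ulam theorem, it vanishes at some $u$ on this sphere. Then $Z(u)=0$ and $u$ is regular. The submersion theorem shows that $Z(\U)$ contains a neighborhood of $0$ in $M$. This completes the proof of Theorem \ref{main}. \qed

\subsection{Proof of Corollary \ref{cor:rank}}

Suppose that (a) holds. Since $M$ is connected and analytic, $\pi|_M$ is a submersion on an open dense set. The image under $Z$ of the regular controls is open in $M$, so $u\mapsto x(T;u)=\pi Z(u)$ is a submersion at some control. This gives (b). By analyticity, the map is a submersion on an open dense subset of $\U$. No control in that subset is abnormal: taking $u'=u\pm\theta\varphi$ in (\ref{var}) and letting $\theta\to0$ shows that $\xi$ must annihilate the image of the differential. This gives (d) and (c).

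Suppose that (a) fails. By Sard's theorem, $\mathcal R\subset\pi(M)$ has measure zero, so (b) fails. Given $u\in\U$, choose $\xi\ne0$ orthogonal to $\pi\mathcal L(Z(u))$. For $u'\in\U$ and $\theta\in[0,1]$, define $x^\theta$ and its lift $\zeta^\theta$ by replacing $N(x,u)$ with $(1-\theta)N(x,u)+\theta N(x,u')$. Let ordinary controls switch faster and faster between $u$ and $u'$ in these proportions. Convolution with an integrable kernel turns bounded weak-$*$ convergence into uniform convergence, so their states and lifts converge to $x^\theta$ and $\zeta^\theta$. Hence $\zeta^\theta(T)\in M$ and $x^\theta=\pi\zeta^\theta$. Differentiation at $\theta=0$ gives $\delta x(T)\in\pi\mathcal L(Z(u))$. Every $u$ is therefore abnormal, and (c) and (d) fail.

For odd $F$, the sets $Z(\U)$ are neighborhoods of $0$ in $M$ that shrink to $0$ with $\varepsilon$. The last assertion follows from $\mathcal R=\pi Z(\U)$. \qed

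\subsection{Proof of Corollary \ref{cor:two}}

(i) With $F=(f,g)$, we have $\hat H=G(I_n-\hat k\Theta)^{-1}[\,\hat kI_n,\ s^{-1}I_n\,]$. Put $H_0:=[\,0,\ s^{-1}G\,]$. Then
\begin{align*}
\hat H-H_0=\hat k\,G(I_n-\hat k\Theta)^{-1}[\,I_n,\ s^{-1}\Theta\,].
\end{align*}
Let $\lambda^q+c_1\lambda^{q-1}+\dots+c_q$ be the minimal polynomial of $\Theta$, and let $\chi:=1+c_1\hat k+\dots+c_q\hat k^q$. We have
\begin{align*}
\hat k(I_n-\hat k\Theta)^{-1}=\sum_{j=1}^q\frac{\hat k^j}{\chi}\bigl(\Theta^{j-1}+c_1\Theta^{j-2}+\dots+c_{j-1}I_n\bigr).
\end{align*}
By hypothesis, $1$ and the elements $h_j=\hat k^j/\chi$ are linearly independent over $\F$. So this is a splitting (\ref{split}).

Write $Y=GV$ and $w=Gw'$. Then (\ref{SY}) becomes (\ref{envtwo}), and along its trajectories $[\,I_n,\ s^{-1}\Theta\,]N=f(x,u)-\Theta w'$. Hence $G^{-1}Y^+$ is the smallest $\Theta$-invariant subspace in which all signals $f(x,u)-\Theta w'$ lie. For $Y=Y_*$, it follows that $\Theta V\subset V$ and that $f(x,u)$ lies in $V$. Conversely, suppose that $f(x,u)$ lies in a subspace $V$ along (\ref{envtwo}). Linearizing in $w'$ with $u=0$ gives $\Theta V\subset V$. Hence $(GV)^+\subset GV$, and so $Y_*\subset GV$. This proves (i). For $k=t^{\alpha-1}$, note that powers of $s$ whose exponents are distinct modulo $\mathbb Z$ are independent over $\F$.

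(ii) Here $\Theta=0$ and $q=1$, so (i) applies, and $G^{-1}Y^+$ is the rational span of the signals $f(x,u)$. We claim that this span is generated by constant vectors. A row that annihilates these signals can be rescaled to a finite sum $R=\sum_{l\ge0}R_ls^{-l}$. Then $R_0f(x,u)$ agrees almost everywhere with a continuous function, also for measurable $u$. Take a smooth trajectory and switch its control $u$ to zero at time $t$. Since $f(x,0)=0$, continuity gives $R_0f(x(t),u(t))=0$. Repeating the argument with $s(R-R_0)$ shows that each $R_l$ annihilates the signals, which proves the claim.

By Lemma \ref{lem:ode}, small trajectories of $\dot x=g(x,u)+\dot w'$ with $w'(t)\in V_i$ stay in $M_i$ and reach an open subset of it. The control can then be switched to any small value. By analyticity, the values of $f$ along these trajectories span $V_{i+1}$. Induction gives $Y_i=G\,\F V_i$, where $\F V_i$ is the $\F$-span of $V_i$.

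Let the columns of $\mathsf D$ be a basis of $V_n$. The envelope can be realized as $\dot z=g(z+\mathsf Dv,u)$, $\dot v=\nu$, with $\pi\zeta=z+\mathsf Dv$. Its fields are $\pi$-related to the fields $g(\cdot,u)+\mathsf D\nu$, so $\pi|_M$ is a submersion into $M_n$ near $0$. Theorem \ref{main} now gives (ii). \qed

\appendix
\section{Preliminaries}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) Put $H=\sum_{i\ge0}(KA)^{*i}*K$. Replace the coefficients of $K$ and $A$ by their absolute values. The resulting series converges in $L^1(0,T;e^{-\lambda t}dt)$ for large $\lambda$. The exponents $\beta$ in the $i$th term are at least $i+1$ times the least exponent of $K$. Hence $H$ is admissible, and it solves the linear part of (\ref{state}). Since $N_x(0,0)=0$, the remaining assertions follow from the analytic implicit function theorem.

(ii) The ring $\F_0$ of proper rational functions is a discrete valuation ring whose maximal ideal is generated by $1/s$. Let $\mathcal M\subset\K$ be the $\F_0$-module generated by $1/s$ and the entries of $\hat H$. It is finitely generated and torsion-free, hence free. Its elements contain only negative powers of $s$, so $1\notin\mathcal M$, that is, $1/s\notin s^{-1}\mathcal M$. By Nakayama's lemma, $1/s$ extends to a basis $1/s,h_1,\dots,h_r$ of $\mathcal M$. Expanding $\hat H$ in this basis gives (\ref{split}).

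(iii) This is a standard fact about rational subspaces (cf.\ \cite{Forney}). The quotient of $\F_0^n$ by $Y\cap\F_0^n$ is torsion-free, so $Y\cap\F_0^n$ is a free direct summand. A basis gives $P$, and a projection gives $P^\dagger$. The rows of $I_n-PP^\dagger$ are proper and annihilate $Y$, which implies the last assertion.
\end{proof}

\begin{lemma}\label{lem:ode}
Let $X(\zeta,\upsilon)$ be analytic near $(0,0)$ with $X(0,0)=0$, and let $\mathcal L$ be the Lie algebra generated by the fields $X(\cdot,\upsilon)$ for small $\upsilon$.
\begin{enumerate}[(i)]
\item There is a connected analytic submanifold $M\ni0$, closed in a neighborhood of $0$, with $T_\zeta M=\mathcal L(\zeta)$ for all $\zeta\in M$.
\item For every $\tau>0$, the endpoint map at time $\tau$ of $\dot\zeta=X(\zeta,\upsilon)$, $\zeta(0)=0$, has generic rank $\dim M$ near $0$ on some finite-dimensional space of inputs in $C_c^\infty(0,\tau)$.
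\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Nagano's theorem \cite{Nagano}. Part (ii) is classical, and we adapt the argument of \cite{Krener}. Fix a small bound on the inputs, and let $\mu'$ be the largest rank of the endpoint maps at times $t<\tau$. The rank is lower semicontinuous under bounded almost everywhere approximation. So it is attained at an input in $C_c^\infty(0,t)$, along $\mu'$ directions in the same space. The endpoints of this $\mu'$-parameter family form a small submanifold $M'\subset M$. By maximality, its tangent spaces are the full images of the differential.

Translating the inputs in time shows that $X(\cdot,0)$ is tangent to $M'$. Next append a constant input $\upsilon$ for a time $\delta$, and vary $\upsilon$ together with the parameters. The rank is still at most $\mu'$. Dividing the derivative in $\upsilon$ by $\delta$ and letting $\delta\downarrow0$, we see that the columns of $\partial_\upsilon X(\cdot,\upsilon)$ are tangent to $M'$. Hence all the fields $X(\cdot,\upsilon)$ and their brackets are tangent to $M'$, and $\mu'=\dim M$.

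Finally, delay the input and the directions by $\tau-t$ and take their span. The rank is $\dim M$ at a small point of this span. By analyticity, it is $\dim M$ at generic points near $0$.
\end{proof}

\end{document}
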